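# Fractional Global Routing with Fewer Steiner Tree Computations: A Square-Root Dependence on 1/ε for Small Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a randomized algorithm for the linear programming relaxation of global routing with $k$ nets and $m$ edges. It accesses the nets through a subroutine that finds a Steiner tree of length at most $\sigma$ times the minimum. If the admissible trees have at most $h$ edges, then with high probability the algorithm finds a $\sigma(1+\epsilon)$-approximation, and a dual solution proving this ratio, with**
$$\tilde O\Big((k+m)\sqrt h+h^{1/4}\sqrt{km\,\min\{k,1/\epsilon\}}\Big)$$
**calls of the subroutine. For polylogarithmic $h$ this is at most $\tilde O(k+m+\sqrt{km/\epsilon})$, whereas resource sharing algorithms use $\tilde O((k+m)/\epsilon^2)$ calls and cutting plane methods use $\tilde O(km)$. The main tool is a cutting plane method whose center travels a short path in a norm that only grows. The improvement concerns the number of calls. The other work consists of polynomially many real arithmetic operations, random samples and explicit linear programs, and no better total running time is claimed.**

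***Index Terms*—Cutting planes, global routing, oracle complexity, resource sharing.**

## I. Introduction

A global router has to choose a Steiner tree for every net of a chip without overloading the edges of a coarse grid. A standard approach solves a linear programming relaxation and rounds the result. The relaxation has a variable for every tree, so trees are generated on demand by a subroutine, which is usually an approximation algorithm. This paper asks how often that subroutine has to be called.

Albrecht [1] adapted the multicommodity flow algorithms of Garg and Könemann [2] and Fleischer [3] to this relaxation. If the optimum congestion satisfies $\lambda^*\le1$, his algorithm finds primal and dual $(1+\epsilon)$-approximations in $O(\epsilon^{-2}\ln m/\lambda^*)$ phases. Each phase computes up to $k$ minimum Steiner trees.

Müller, Radke, and Vygen [4] treated the more general min-max resource sharing problem with approximate subroutines. They use $O((k+m)\log m\,(\log\log m+\epsilon^{-2}))$ calls. Blankenburg [5] reduced this to $O((k+m)\epsilon^{-2}\log m)$ and proved that this is optimal within a natural class of algorithms. Kolmogorov's recent bounds for mixed packing and covering constraints [6] are also quadratic in $1/\epsilon$.

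For very small $\epsilon$ it is better to apply a cutting plane method such as Vaidya's [7] to the dual. This takes $\tilde O(m)$ iterations with $k$ calls each, where $\tilde O$ hides powers of $\log((k+m)/\epsilon)$. The method of Dong *et al.* [8] saves calls if every net is confined to a small known set of edges. Bounds linear in $1/\epsilon$ are known in other models, for example for explicitly given matrices [9].

Our contribution is a bound in which $1/\epsilon$ appears under a square root, at the price of a factor that depends on the size $h$ of the trees. For $k=\Theta(m)$, the average number of calls per net is
$$\tilde O\big(\sqrt h+h^{1/4}\min\{\epsilon^{-1/2},\sqrt m\}\big),$$
compared with $\tilde O(\min\{\epsilon^{-2},m\})$ for [5] and [7]. No assumption on $\lambda^*$, the widths or the capacities is needed, and $h=m$ is always allowed. We know of no earlier bound of this form. For constant $\epsilon$ it does not improve on [5].

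The idea is to call the subroutine with randomly perturbed edge lengths. If this produces no useful tree, then all dual constraints of the net hold with a margin, including those of trees never seen. When the dual solutions are averaged, the margin pays for later violations. Only very deep violations remain. These are rare, because repairing one moves the dual solution far and the total movement is small.

Several ingredients come from elsewhere. The bound on the movement of the Steiner point by the decrease in mean width is due to Bubeck *et al.* [10], and Lemma 2 is a version of it. Such bounds have been used for convex optimization in [11] and [12]. Space dilation is due to Shor [13], and shallow cuts are familiar from the ellipsoid method [14]. Gaussian width is also controlled under changes of the metric in [15]. Checking troublesome constraints more often goes back to Clarkson [16], and Blankenburg [17] combines nonuniform sampling of customers with a martingale argument. What we add is the movement bound under repeated dilation and its use together with margins.

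Section II states the problem, and Section III gives the algorithm and the main theorem. Section IV bounds the movement, Section V analyzes the perturbed calls, and Section VI completes the proof. Section VII treats netlength and large trees.

## II. Problem Formulation

Let $G=(V,E)$ have $m$ edges with capacities $c(e)>0$. Net $i\in\{1,\dots,k\}$ has widths $w_{i,e}\ge0$ and a nonempty set $\mathcal T_i$ of admissible Steiner trees. For $T\in\mathcal T_i$, let $b_{i,T}\in\mathbb R^E$ have entry $w_{i,e}/c(e)$ for $e\in T$ and zero elsewhere. The *fractional global routing problem* is
$$\min\lambda\quad\text{subject to}\quad\sum_{i,T}x_{i,T}\,b_{i,T}\le\lambda\mathbf 1,\qquad\sum_{T\in\mathcal T_i}x_{i,T}=1\ \ (i=1,\dots,k),\qquad x\ge0 .$$
We write $\lambda^*$ for the optimum and $\lambda(x)$ for the maximum relative congestion of $x$. Linear programming duality gives the following statement, which is Theorem 1 of [1] with rescaled variables.

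*Theorem 1:* The maximum of
$$D(y):=\frac{\sum_i\min_{T\in\mathcal T_i}b_{i,T}\cdot y}{\sum_e y_e}$$
over all nonzero $y\ge0$ equals $\lambda^*$.

Given $i$ and $y\ge0$, the *subroutine* returns a tree $T\in\mathcal T_i$ for which $b_{i,T}\cdot y$ is at most $\sigma\ge1$ times the minimum. It may choose among such trees arbitrarily.

We assume that numbers $N_i$ with $|\mathcal T_i|\le N_i\le2^m$ are given, and put
$$n:=m+k,\qquad\kappa_i:=\sqrt{2\ln(20(N_i+m))},\qquad\kappa:=\max_i\kappa_i,\qquad S:=\sum_i\kappa_i .$$
If all admissible trees have at most $h\ge1$ edges, we can take $N_i=\min\{2^m,(m+1)^h\}$. Then $\kappa=O(\sqrt{h\log n})$.

For $0<\epsilon\le1$, let $q:=\lceil C\ln(n/\epsilon)\rceil$. The absolute constant $C\ge144$ is so large that each of the finitely many fixed polynomials in $n$, $1/\epsilon$ and $q$ that occur below is at most $e^{q/16}$. We assume exact real arithmetic and access to uniform and Gaussian samples.

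## III. Solving the Fractional Global Routing Problem

The main loop is shown in Fig. 1. It uses a procedure IMPROVE$(x,\delta)$, whose task is to return either a solution $x'$ with $\lambda(x')\le(1-\delta)\lambda(x)$ or a vector $y$ with $\sigma D(y)\ge(1-9\delta)\lambda(x)$. In every call we have $\epsilon/36\le\delta\le1/18$.

```
(1) Set y := (1,...,1). Call the subroutine for each net to obtain x.
(2) Let λ_lb be the average relative congestion of the edges under x.
(3) While λ(x) > (1+ε) λ_lb
(4)    Set δ := (1 − λ_lb/λ(x))/18 and call IMPROVE(x,δ).
(5)    If it returns a solution x', set x := x'.
(6)    If it returns a vector, store it as y and set λ_lb := (1−9δ) λ(x).
(7) Return x and y.
```
Fig. 1. Main loop.

### A. The dual polytope

Within IMPROVE, scale the vectors $b_{i,T}$ so that $\lambda(x)=1$. Put $\bar b_i:=\sum_Tx_{i,T}b_{i,T}$, so that $\sum_i\bar b_i\le\mathbf 1$. The parameters are
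$$\tau:=\frac\delta m,\quad\eta:=\frac\delta n,\quad\theta:=\frac1{8q},\quad\zeta:=\frac1{40n\sqrt q},\quad L:=16mq^2,\quad M:=32nq^2 .$$

We work with points $p=(y,d)\in\mathbb R^m\times\mathbb R^k$ and write $y(p)$ for the first part. The dual variable of net $i$ is $u_i(p):=\bar b_i\cdot y-\tau d_i$. The initial polytope is
$$K_0:=\Big\{p:\ y\ge3\tau\mathbf 1,\ \ \sum_ey_e\le1+3\delta,\ \ d\ge0,\ \ u_i\ge0\ \forall i,\ \ \sum_iu_i\ge1-\delta\Big\}.$$
On $K_0$ we have $\tau\sum_id_i\le4\delta$, and therefore
$$\sum_iu_i\le2,\qquad\|p\|_1\le6m. \tag{1}$$
The current polytope $K$ is obtained from $K_0$ by adding constraints $\ell\ge0$, where $\ell$ is one of the affine functions
$$\ell_e(p):=y_e-3\tau,\qquad\ell_{i,T}(p):=b_{i,T}\cdot y-u_i(p).$$

Let $B_i$ consist of $\bar b_i$ and the vectors of the trees added for net $i$. As soon as $K$ is empty, possibly at the start, IMPROVE solves the routing problem restricted to convex combinations of the $B_i$ and returns the solution.

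This solution has congestion below $1-\delta$. Otherwise, duality would give $y^0\ge0$ with $\sum_ey^0_e=1$ and $\sum_i\min_{b\in B_i}b\cdot y^0\ge1-\delta$. Then $y=y^0+3\tau\mathbf 1$ and $u_i=\min_{b\in B_i}b\cdot y$ would define a point of $K$.

### B. The center and its updates

We also maintain a positive definite matrix $H$, initially the identity, with norm $\|p\|_H:=\sqrt{p^\top Hp}$. The *spread* of an affine function $\ell$ with gradient $a$ is $s(\ell):=\sqrt{a^\top H^{-1}a}$. For $\omega\sim\mathcal N(0,H)$, define
$$W(K,H):=\mathbb E\max_{p\in K}\omega\cdot p\ \ge0,\qquad\operatorname{st}(K,H):=\mathbb E\operatorname*{arg\,max}_{p\in K}\omega\cdot p .$$
These are the Gaussian width and the Steiner point of $K$ in this norm. The latter is a notion from convex geometry and is unrelated to Steiner trees.

The *center* $z\in K$ is an average of maximizers for independent samples of $\omega$. It is *accurate* if $\|z-\operatorname{st}(K,H)\|_H\le\zeta$. The number of samples is given at the end of Section IV.

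A function $\ell$ is *useful* if
$$\big(s(\ell)\ge2\tau\ \text{ and }\ \ell(z)\le s(\ell)\big)\qquad\text{or}\qquad\big(s(\ell)<2\tau\ \text{ and }\ \ell(z)<-\eta\big).$$
An *update* with a useful $\ell$ replaces $K$ by $K\cap\{\ell\ge0\}$. In the first case it also replaces $H$ by $H+\theta aa^\top/s(\ell)^2$, which we call a *dilation*. Then a new center $z'$ is computed. Since $H$ only grows, spreads never increase.

The *cost* of an update is $\|z'-z\|_H$, measured with the old $H$, plus one if there was a dilation. The algorithm aborts if one call of IMPROVE completes more than $M$ updates or incurs total cost above $L$. All updates are made by the procedure in Fig. 2.

```
(1) While some ℓ_e is useful, update with it.
(2) For j := 0 to 10q
(3)    If j = 0, set ξ := 0. Otherwise draw ξ from N(0, H^(−1)/κ_i²).
(4)    If y(z+ξ) ≥ 0
(5)       Call the subroutine for net i and y(z+ξ), obtaining T.
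(6)       If ℓ_{i,T} is useful, update with it and go to (1).
```
Fig. 2. Procedure CLEAN$(i)$.

### C. The choice of nets

We distinguish *Case A*, where $\delta\ge1/k$, from *Case B*, where $\delta<1/k$. Put
$$\Delta_i:=\sqrt{\frac{m\,u_i(z)}{\delta\kappa_i}}+\frac{u_i(z)}{\delta\kappa_i}\quad\text{(Case A)},\qquad\Delta_i:=\Delta:=\sqrt{\frac{mk}S}\quad\text{(Case B)}.$$
Let $A_i$ be the total cost so far of the calls CLEAN$(i)$ made in line 7 of Fig. 3. Define
$$\beta_i:=1+A_i+\Delta_i,\qquad\Gamma:=64q^3,\qquad Q:=\Big\lceil\Gamma\Big(S+\kappa L+4\sqrt{mS\min\{k,1/\delta\}}\Big)\Big\rceil .$$
In Case A, (1) and the Cauchy–Schwarz inequality give $\sum_i\kappa_i\Delta_i\le\sqrt{2mS/\delta}+2/\delta\le4\sqrt{mS/\delta}$. In Case B this sum is $\sqrt{mkS}$. Since $\sum_iA_i\le L$, the probabilities in line 6 sum to at most one. A *sweep* calls CLEAN once for every net.

```
(1) Set K := K_0 and H := I, and compute z.
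(2) For phase r := 1 to q
(3)    Repeat the following step Q times.
(4)       In Case B only: while this phase has had no sweep, or the cost
             since the start of the last sweep exceeds Δ, make a sweep.
(5)       Record z.
(6)       Choose at most one net, net i with probability Γ κ_i β_i / Q.
(7)       If net i was chosen, call CLEAN(i).
(8)    Let z_r be the mean of the Q centers recorded in this phase.
(9) Return y(z*), where z* := (Σ_r 2^r z_r)/(Σ_r 2^r).
```
Fig. 3. Procedure IMPROVE. It returns earlier if $K$ becomes empty.

*Theorem 2:* Let $0<\epsilon\le1$. With probability at least $1-1/n$, the algorithm returns a feasible solution $x$ and a vector $y\ge0$ with
$$\lambda(x)\le(1+\epsilon)\,\sigma D(y)\le(1+\epsilon)\,\sigma\lambda^* .$$
The number of calls of the subroutine is
$$O\Big(q^8\Big(S+\kappa m+\sqrt{mS\min\{k,1/\epsilon\}}\Big)\Big).$$
If all admissible trees have at most $h$ edges, this is
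$$\tilde O\Big((k+m)\sqrt h+h^{1/4}\sqrt{km\min\{k,1/\epsilon\}}\Big).$$
The other work consists of arithmetic operations, random samples and explicit linear programs, whose number and dimensions are polynomial in $n$ and $\log(1/\epsilon)$.

The proof occupies the next three sections. Until its last part we consider a single call of IMPROVE, and only updates that leave $K$ nonempty.

## IV. Bounding the Movement of the Center

*Lemma 1:* There are at most $mq^2$ dilations. The diameter of $K$ in the norm $\|\cdot\|_H$ is always bounded by a fixed polynomial in $n$, $1/\epsilon$ and $q$.

*Proof:* When the subroutine is called, no $\ell_e$ is useful. Since $y_e(z)\ge3\tau$, this implies
$$s(\ell_e)\le y_e(z)-\tau\qquad(e\in E). \tag{2}$$
Let $\ell_{i,T}$ be useful and write $b=b_{i,T}$. Then
$$b\cdot y(z)-u_i(z)\le s(\ell_{i,T})\le\sum_eb_e\,s(\ell_e)+s(u_i).$$
As $H\succeq I$, we have $s(u_i)\le\sqrt m+\tau\le2m$. Hence (1) and (2) give $\tau\|b\|_1\le4m$. Every gradient used in an update therefore has Euclidean norm at most $6m/\tau$. After $J$ dilations, the spectral norm satisfies
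$$\|H\|\le1+Jm^2/\tau^4. \tag{3}$$

Each gradient has at most one nonzero $d$-coordinate, and that coordinate equals $\tau$. Thus the block $H_{dd}$ is diagonal, with entries at least one. A dilation multiplies $\det H$ by $1+\theta$. Because $s(\ell)\ge2\tau$, it multiplies $\det H_{dd}$ by at most $1+\theta/4$.

The quotient $\det H/\det H_{dd}$ is the determinant of an $m\times m$ Schur complement, so it is at most $\|H\|^m$. Since $(1+\theta)/(1+\theta/4)\ge e^{\theta/2}$, we obtain
$$e^{J/(16q)}\le\|H\|^m .$$
For $J=mq^2+1$, the right side is at most $e^{mq/16}$ by (3) and the choice of $C$, a contradiction. The diameter bound follows from (1) and (3). ■

We need a consequence of Hölder's inequality. Let $X\ge0$ and $Y$ be random variables with $\|X\|_{L^2}\le\zeta e^{q/16}$. Then
$$\mathbb E\,|Y|X\le\|Y\|_{L^q}(\mathbb EX)^{1-2/q}\|X\|_{L^2}^{2/q}\le2\|Y\|_{L^q}(\mathbb EX+\zeta). \tag{4}$$
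A standard Gaussian has $L^q$ norm at most $\sqrt q$.

In the next two proofs we change coordinates so that $H=I$. We write $\varphi_K(\omega):=\max_{p\in K}\omega\cdot p$. This function is Lipschitz, and almost everywhere its gradient is the maximizer.

*Lemma 2:* If an update replaces $K$ by $K'$, then
$$\|\operatorname{st}(K',H)-\operatorname{st}(K,H)\|_H\le2\sqrt q\,\big(W(K,H)-W(K',H)+\zeta\big).$$

*Proof:* Let $X:=\varphi_K(\omega)-\varphi_{K'}(\omega)$. Then $0\le X\le\operatorname{diam}(K)\|\omega\|_2$, so (4) applies by Lemma 1. For a unit vector $f$, Gaussian integration by parts gives
$$f\cdot\big(\operatorname{st}(K,I)-\operatorname{st}(K',I)\big)=\mathbb E\,(f\cdot\omega)X .$$
Apply (4) with $Y=f\cdot\omega$. ■

The effect of a dilation is controlled by the slack of the new constraint, even if $K'$ is very long in that direction.

*Lemma 3:* Suppose an update with $\ell$ replaces $(K,H)$ by $(K',H')$ and includes a dilation. Put $\psi:=\ell(\operatorname{st}(K',H))/s(\ell)$. Then
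$$W(K',H')-W(K',H)\le\frac{\psi+\zeta}{4\sqrt q},\qquad\|\operatorname{st}(K',H')-\operatorname{st}(K',H)\|_H\le\psi+\zeta .$$

*Proof:* After scaling $\ell$ and rotating, its gradient is the first unit vector $\mathbf e_1$. For $0\le t\le\theta$, let $H_t:=I+t\,\mathbf e_1\mathbf e_1^\top$, and let $\rho_t$ be the density of $\mathcal N(0,H_t)$. Then $\partial_t\rho_t=\frac12\partial_1^2\rho_t$.

Put $X(\omega):=\ell(\nabla\varphi_{K'}(\omega))$. We have $X\ge0$ because $\ell\ge0$ on $K'$. We have $X\le1+\operatorname{diam}(K)$ because $\ell(z)\le1$ and $z\in K$. So (4) applies to $X$. Its mean under $\rho_t$ is $\psi(t):=\ell(\operatorname{st}(K',H_t))$.

The functions $X$ and $\partial_1\varphi_{K'}$ differ by a constant, and derivatives of $\rho_t$ integrate to zero. For every unit vector $f$, integration by parts therefore yields
$$\frac d{dt}W(K',H_t)=\frac12\int\varphi_{K'}\,\partial_1^2\rho_t=-\frac12\int X\,\partial_1\rho_t,$$
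$$\frac d{dt}\,f\cdot\operatorname{st}(K',H_t)=\frac12\int\partial_f\varphi_{K'}\,\partial_1^2\rho_t=\frac12\int X\,\partial_f\partial_1\rho_t .$$
Under $\rho_t$, the variables $Z_1:=\mathbf e_1^\top H_t^{-1}\omega$ and $Z_f:=f^\top H_t^{-1}\omega$ are centered Gaussians of variance at most one. Moreover,
$$\partial_1\rho_t/\rho_t=-Z_1,\qquad\partial_f\partial_1\rho_t/\rho_t=Z_fZ_1-f^\top H_t^{-1}\mathbf e_1 .$$
These have $L^q$ norms at most $\sqrt q$ and $2q+1\le3q$, respectively. By (4),
$$\frac d{dt}W(K',H_t)\le\sqrt q\,(\psi(t)+\zeta),\qquad\Big\|\frac d{dt}\operatorname{st}(K',H_t)\Big\|_2\le3q\,(\psi(t)+\zeta).$$
The second bound gives $\psi'(t)\le3q(\psi(t)+\zeta)$. Hence $\psi(t)+\zeta\le e^{3/8}(\psi+\zeta)\le2(\psi+\zeta)$. Integrating both bounds over $[0,\theta]$ proves the lemma. ■

*Lemma 4:* As long as all centers are accurate, there are at most $M$ updates, and their total cost is at most $L$.

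*Proof:* Consider the first $M'$ updates, of which $J\le mq^2$ include a dilation. Let $g_j$ be the left side of Lemma 2 for update $j$, and let $\chi_j\in\{0,1\}$ indicate a dilation. In a dilation we have $\ell(z)\le s(\ell)$, so $\psi+\zeta\le1+2\zeta+g_j\le2+g_j$. By Lemmas 2 and 3, update $j$ increases the width by at most
$$-\frac{g_j}{2\sqrt q}+\zeta+\chi_j\frac{2+g_j}{4\sqrt q}\ \le\ -\frac{g_j}{4\sqrt q}+\zeta+\frac{\chi_j}{2\sqrt q}. \tag{5}$$
By (1), the initial width is at most $6m\sqrt{2\ln(2n)}\le m\sqrt q$. The width stays nonnegative, so
$$\sum_jg_j\le4mq+4\sqrt q\,\zeta M'+2J .$$
Update $j$ moves the center by at most $2\zeta+2g_j+2\chi_j$ in the old norm. Here we use that the new norm dominates the old one. The sum $P$ of these movements thus satisfies
$$P\le8mq+6J+10\sqrt q\,\zeta M'=8mq+6J+\frac{M'}{4n}. \tag{6}$$

In an update without dilation we have $\ell(z)<-\eta$, $\ell(z')\ge0$ and $s(\ell)<2\tau$. The center then moves by at least $\eta/(2\tau)=m/(2n)$. Hence $P\ge(M'-J)m/(2n)$. Together with (6), this gives
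$$\frac{M'm}{4n}\le8mq+7J\le8mq^2,$$
that is, $M'\le M$. Substituting in (6) gives $P\le15mq^2$, and so $P+J\le L$. ■

It remains to compute accurate centers. If all earlier centers were accurate, (5) shows that the current width is at most $m\sqrt q+\zeta(M+1)+mq^2\le L$. A segment of length $R$ has Gaussian width $R/\sqrt{2\pi}$, so $K$ has diameter at most $3L$ in the current norm. Apply Hoeffding's inequality to each coordinate of $H^{1/2}p$. It shows that the average of $O(nqL^2/\zeta^2)$ sampled maximizers is accurate with probability at least $1-e^{-q}$. Each sample requires one linear program over $K$.

## V. Margins from Perturbed Edge Lengths

For the analysis only, define for every $T\in\mathcal T_i$
$$\ell^\sigma_{i,T}(p):=\sigma b_{i,T}\cdot y-u_i(p),\qquad s_{i,T}:=s(\ell^\sigma_{i,T})>0 .$$
The *margin* and the *deficit* of $T$ are
$$\mu_{i,T}:=\max\{0,\ s_{i,T}/\kappa_i-2\tau\},\qquad F_{i,T}:=\mu_{i,T}-\eta-\ell^\sigma_{i,T}(z).$$
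Margins never increase. Net $i$ is *clean* if $F_{i,T}\le0$ for all $T\in\mathcal T_i$.

*Lemma 5:* Suppose net $i$ is not clean when the loop in line 2 of Fig. 2 starts. Then the loop ends without finding a useful tree with probability at most $e^{-q}$.

*Proof:* Fix $T^*$ with $F_{i,T^*}>0$. The tree $T$ returned at a point $p$ satisfies $\ell_{i,T}(p)\le\ell^\sigma_{i,T^*}(p)$. If $\ell^\sigma_{i,T^*}(z)<-\eta$, the unperturbed call therefore finds a useful tree. Otherwise $\mu_{i,T^*}>0$, and
$$\ell^\sigma_{i,T^*}(z)<s_{i,T^*}/\kappa_i-2\tau-\eta .$$
For any affine $\ell$, the difference $\ell(z+\xi)-\ell(z)$ is a centered Gaussian with standard deviation $s(\ell)/\kappa_i$. So with probability at least $0.15$,
$$\ell^\sigma_{i,T^*}(z+\xi)<-2\tau-\eta. \tag{7}$$
Except with probability $(N_i+m)e^{-\kappa_i^2/2}=0.05$, we also have
$$\ell(z+\xi)\ge\ell(z)-s(\ell)\quad\text{for all }\ell\in\{\ell_e:e\in E\}\cup\{\ell_{i,T}:T\in\mathcal T_i\}. \tag{8}$$

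Suppose both hold. By (2) and (8), $y(z+\xi)\ge0$, so the subroutine is called. By (7), its answer satisfies $\ell_{i,T}(z+\xi)<-2\tau-\eta$.

Assume that $\ell_{i,T}$ is not useful. If its spread is at least $2\tau$, then (8) gives $\ell_{i,T}(z+\xi)>0$. If its spread is smaller, then (8) gives $\ell_{i,T}(z+\xi)\ge-\eta-2\tau$. Both are impossible. Thus each of the $10q$ perturbed trials succeeds with probability at least $0.1$. ■

An update changes $\ell^\sigma_{i,T}(z)$ by at most $s_{i,T}\|z'-z\|_H$. It changes $\mu_{i,T}$ only in a dilation, and then by at most $s_{i,T}$. Therefore, over consecutive updates of total cost $\gamma$,
$$|F^{\rm after}_{i,T}-F^{\rm before}_{i,T}|\le\gamma\,s^{\rm before}_{i,T}. \tag{9}$$
Put
$$v_i:=\max\Big\{0,\ \max_{T\in\mathcal T_i}F_{i,T}/s_{i,T}\Big\}.$$
By (9), a call CLEAN$(i)$ that leaves net $i$ clean costs at least the value that $v_i$ had before the call.

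## VI. Quality of the Averaged Dual Solution

We use the following standard martingale estimate.

*Lemma 6:* Let $Y_t\in[0,U]$ be a finite adapted sequence, and let $\bar Y_t$ be the expectation of $Y_t$ given the past. The probability that both $\sum_tY_t\le U$ and $\sum_t\bar Y_t>4qU$ is at most $e^{-q}$.

*Proof:* Since $e^{-a}\le1-a/2$ on $[0,1]$, the variable $\exp(\sum_t(\bar Y_t/2-Y_t)/U)$ has expectation at most one. On the event in question it exceeds $e^{2q-1}\ge e^q$. Apply Markov's inequality. ■

A *failure* is an inaccurate center, a call of CLEAN that ends with its net not clean, or the event of Lemma 6 for one of the $k+2$ sequences in the next proof. These sequences are set to zero after IMPROVE has stopped.

*Lemma 7:* If there is no failure and IMPROVE reaches line 9, then $\sigma D(y(z^*))\ge1-9\delta$.

*Proof:* Let $t$ run over the steps of all phases. The quantities $u_i$, $v_i$, $A_i$ and $\beta_i$ are evaluated at line 5 of step $t$, and we suppress the index $t$. Put $\hat v_i:=\min\{v_i,\beta_i\}$. Call net $i$ *exceptional* at this step if we are in Case A and $v_i>\beta_i$.

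Let $\gamma_t$ be the cost of line 7. Then $\sum_t\gamma_t\le L$, and $v_i\le\gamma_t$ if net $i$ is chosen. We first derive three estimates.

For a fixed net $i$, let $Y_t:=\hat v_i/\beta_i$ if $i$ is chosen, and $Y_t:=0$ otherwise. When $i$ is chosen,
$$Y_t\le\min\Big\{1,\frac{\gamma_t}{1+A_i}\Big\}\le2\ln\frac{1+A_i+\gamma_t}{1+A_i}.$$
So $\sum_tY_t\le2\ln(1+L)\le q$. Since $\bar Y_t=\Gamma\kappa_i\hat v_i/Q$, Lemma 6 with $U=q$ gives
$$\frac1Q\sum_t\kappa_i\hat v_i\le\frac{4q^2}\Gamma\le\frac12. \tag{10}$$

Next, let $Y_t:=\hat v_i/\beta_i$ for whichever net $i$ is chosen, and zero if none is. Then $Y_t\le\min\{1,\gamma_t\}$, and Lemma 6 with $U=L$ gives
$$\frac1Q\sum_t\sum_i\kappa_i\hat v_i\le\frac{4qL}\Gamma=m. \tag{11}$$

Finally, let $Y_t:=mu_i/(\delta\kappa_i\beta_i)$ if an exceptional net $i$ is chosen, and zero otherwise. The second term of $\Delta_i$ ensures $Y_t\le m\le L$. The first term ensures $\beta_i^2\ge mu_i/(\delta\kappa_i)$, so a nonzero $Y_t$ satisfies $Y_t\le\beta_i<v_i\le\gamma_t$. This is where the square root in Theorem 2 arises. Lemma 6 with $U=L$ gives
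$$\frac1Q\sum_t\ \sum_{i\text{ exceptional}}u_i\le\frac{4qL\delta}{\Gamma m}=\delta. \tag{12}$$

Now fix $i$ and $T\in\mathcal T_i$, and write $\ell:=\ell^\sigma_{i,T}$. Let $s_r$ and $\mu_r$ be its spread and margin at the start of phase $r$, where $r=q+1$ denotes the end of the last phase. We claim that at every step of phase $r$,
$$-\ell(z)\le\eta-\mu_{r+1}+s_r\hat v_i+u_i\,[i\text{ exceptional}]. \tag{13}$$
We have $-\ell(z)=\eta-\mu_{i,T}+F_{i,T}$ and $\mu_{i,T}\ge\mu_{r+1}$. There are three cases.

- If $v_i\le\beta_i$, then $F_{i,T}\le s_r\hat v_i$ by the definition of $v_i$.
- If $v_i>\beta_i$ in Case B, the net was clean at some moment of the last sweep. That sweep lies in phase $r$, and the cost since then is at most $\Delta$. By (9), $F_{i,T}\le s_r\Delta\le s_r\hat v_i$.
- If the net is exceptional, then (13) follows from $-\ell(z)\le u_i$ and $\mu_{r+1}\le s_r\le s_r\hat v_i$.

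Define
$$R_i:=\frac1Q\sum_t\big(2\tau\kappa_i\hat v_i+u_i\,[i\text{ exceptional}]\big).$$
This does not depend on $T$, and $\sum_iR_i\le3\delta$ by (11) and (12). Average (13) over phase $r$, using $s_r\le\kappa_i(\mu_r+2\tau)$ and (10). The result is
$$-\ell(z_r)\le\eta+R_i+\tfrac12\mu_r-\mu_{r+1}.$$
With the weights $2^r$ the margins telescope, since $\sum_{r=1}^q2^r(\frac12\mu_r-\mu_{r+1})=\mu_1-2^q\mu_{q+1}$. Hence
$$-\ell(z^*)\le\eta+R_i+2^{-q}\mu_1 .$$

If $\sigma\|b_{i,T}\|_1\le1/\tau$, then $\mu_1\le1/\tau+2m$, and the last term is at most $\eta$ by the choice of $C$. Otherwise, $z^*\in K_0$ gives $\ell(z^*)\ge3-2>0$ directly. In both cases
$$\sigma\,b_{i,T}\cdot y(z^*)\ge u_i(z^*)-2\eta-R_i .$$
Take the minimum over $T$ and sum over $i$. As $\sum_iu_i(z^*)\ge1-\delta$ and $k\eta\le\delta$, we get
$$\sigma D(y(z^*))\ge\frac{1-6\delta}{1+3\delta}\ge1-9\delta .\qquad■$$

*Proof of Theorem 2:* After line 2 of Fig. 1 we have $\lambda(x)/m\le\lambda_{lb}\le\sigma D(y)$. Each iteration reduces $\lambda(x)-\lambda_{lb}$ to at most $17/18$ of its value, and $\lambda_{lb}$ never decreases. So there are $O(q)$ calls of IMPROVE.

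Suppose there is no failure. By Lemma 4, the algorithm does not abort. By Lemma 7, the inequality $\lambda_{lb}\le\sigma D(y)$ is preserved. The stopping rule and Theorem 1 then give the approximation guarantee.

In one call of IMPROVE, line 7 calls CLEAN at most $qQ$ times. In Case B there are also at most $q+L/\Delta$ sweeps. These account for at most $kq+16q^2\sqrt{mkS}\le2Q$ calls of CLEAN. Every restart within CLEAN follows an update, and $M\le Q$.

The loop in line 2 of Fig. 2 is therefore started $O(qQ)$ times, with at most $10q+1$ calls of the subroutine each. Since $\delta\ge\epsilon/36$,
$$Q=O\Big(q^5\Big(S+\kappa m+\sqrt{mS\min\{k,1/\epsilon\}}\Big)\Big).$$
Summing over the $O(q)$ calls of IMPROVE gives the stated count. The form in terms of $h$ follows from $\kappa=O(\sqrt{h\log n})$ and $S\le k\kappa$.

Because $N_i\le2^m$, the number $Q$ is polynomial in $n$ and $q$. Together with the sample size from Section IV, this bounds the other work. It also shows that there are only polynomially many occasions for a first failure. Each has probability at most $e^{-q}$, so their total probability is at most $e^{q/16-q}\le1/n$. ■

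## VII. Total Netlength and Large Trees

In [1], a target $L_0$ for the total weighted netlength is treated as one more capacity constraint. The same device works here. If net $i$ has weight $g_i$ and edge $e$ has length $l(e)$, append the coordinate $g_i\sum_{e\in T}l(e)/L_0$ to $b_{i,T}$. The subroutine still solves a Steiner tree problem with nonnegative edge lengths. Our proof uses only that the vectors of net $i$ are nonnegative and at most $N_i$ in number. Hence Theorem 2 holds for this problem with $m+1$ in place of $m$.

For $h>\epsilon^{-2}$, a simpler schedule gives the bound $\tilde O((k+m)/\epsilon)$, which does not depend on $h$. Replace lines 2–9 of Fig. 3 by $\lceil8qM/\delta\rceil$ steps. In each step, record $z$ and clean at most one net, choosing net $i$ with probability $u_i(z)/2$. Return the $y$-part of the mean of the recorded centers.

In the absence of failures, a net that is not clean is chosen at most $M$ times. By Lemma 6, the sum of $u_i$ over the nets that are not clean has average at most $\delta$ over the steps. We always have
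$$-\ell^\sigma_{i,T}(z)\le\eta+u_i\,[i\text{ not clean}].$$
Averaging gives $\sigma D(y)\ge(1-3\delta)/(1+3\delta)\ge1-9\delta$, as required. By choosing between the two schedules, one may therefore replace $h$ by $\min\{h,\epsilon^{-2}\}$ in the bound on the number of calls.

## VIII. Conclusion

For trees of polylogarithmic size, $\tilde O(k+m+\sqrt{km/\epsilon})$ approximate Steiner tree computations suffice for a $\sigma(1+\epsilon)$-approximation of the fractional global routing problem, with high probability. So do $\tilde O(m+k\sqrt m)$. Trees with up to $h$ edges cost a factor $h^{1/4}$ in the square-root term and a factor $\sqrt h$ in the linear term.

The algorithm has not been implemented. Its logarithmic factors are large and its centers are expensive to compute. We leave open whether a cheaper center has an equally short path, whether the dependence on $h$ can be removed, and whether the exponent $1/2$ is optimal.
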